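# Treewidth and the Price of Hidden Atoms in Counting Projected Answer Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fichte and Hecher count the projected answer sets (#PAs) of a disjunctive program in time triple exponential in the treewidth $k$ of its primal graph. This is one exponential more than is needed without projection. We study how the cost depends on the number $h$ of *hidden* atoms, that is, atoms that are projected away.

We solve #PAs in time $2^{O(E)}\cdot\mathrm{poly}$, where $E/(h+1)$ equals $2^{k-h}3^h$ for $h\le k$, equals $3^{2k-h}4^{h-k}$ for $k\le h\le 2k$, and equals $4^k$ for $h\ge 2k$. So the third exponential disappears unless doubly exponentially many atoms are hidden. We prove a matching lower bound for $h\le 2^{2^{k-O(1)}}$: under the Satisfiability Hypothesis, $E$ cannot be replaced by $E^{1-\varepsilon}$ along any regularly growing sequence of parameters.

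In the same sense, the optimal exponent is $\min\{h4^k,k!\}^{1\pm o(1)}$ for normal and head-cycle-free programs with $h\ge 3k$, and $\min\{2^h,h2^k,3^k\}^{1\pm o(1)}$ for tight programs with $h=\Omega(k)$. For dynamic programming that combines counters bilinearly, the lower bounds need no hypothesis.

## 1 Introduction

In answer set programming (ASP) [4], the solutions of a problem are described as the answer sets of a logic program. Programs often contain auxiliary atoms whose values should not distinguish solutions. The problem #PAs therefore asks for the number of different restrictions of answer sets to a given set of *projection atoms*. We call the remaining atoms *hidden*.

For disjunctive programs of treewidth $k$, answer sets can be counted in time double exponential in $k$ [12]. Fichte and Hecher [7] solve #PAs with one further exponential and give a corresponding conditional lower bound. They also note that #PAs becomes plain counting when no atom is hidden. This leaves open how much has to be hidden before the further exponential is needed. Running a dynamic program for all $2^h$ assignments to $h$ hidden atoms at once squares the runtime with every hidden atom. That estimate reaches the triple exponential bound at $h\approx 2^k$.

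The true dependence on $h$ is much milder. Define

$$
F(k,h)=\begin{cases}2^{k-h}\,3^{h}&\text{if } h\le k,\\ 3^{2k-h}\,4^{h-k}&\text{if } k\le h\le 2k,\\ 4^k&\text{if } h\ge 2k,\end{cases}
$$

$$
E_{\rm d}=(h+1)F(k,h),\qquad E_{\rm n}=\min\{h4^k,\ k!\},\qquad E_{\rm t}=\min\{2^h,\ (h+1)2^k,\ 3^k\}.
$$

We establish the following results, which are summarized in Table 1.

1. For disjunctive programs, #PAs can be solved in time $2^{O(E_{\rm d})}\cdot\mathrm{poly}$. In particular, the runtime stays double exponential for $h=2^{O(k)}$.
2. For $h\le 2^{2^{k-O(1)}}$, such instances can encode every CNF formula of length up to $\Omega(E_{\rm d}/\log^3E_{\rm d})$. Under the Satisfiability Hypothesis (SH), the exponent $E_{\rm d}$ is thus optimal up to a power $1-o(1)$, along every regularly growing sequence of parameters. This includes the two changes of slope at $h=k$ and $h=2k$.
3. In the same sense, and up to a power $1\pm o(1)$, the optimal exponent is $E_{\rm n}$ for normal and head-cycle-free (HCF) programs with $h\ge 3k$. It is $E_{\rm t}$ for tight programs with $h=\Omega(k)$. So for $3k\le h\le k!/4^k$, normal programs are as hard as disjunctive ones, although their worst-case runtimes in terms of $k$ alone differ by a whole exponential.
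4. The same lower bounds hold unconditionally for the number of counters of any algorithm that combines counters bilinearly along a tree.

The bases 2, 3 and 4 can be explained by looking at one position of a bag. If it holds a projection atom, it contributes a factor 2, since a smaller model of the reduct may keep or drop the atom. If it holds a hidden atom, it contributes 3, since the atom may also be false. It contributes 4 if two hidden atoms are spent on it, one at each end of a long stretch of the decomposition. More is not possible, because a stretch without hidden atoms acts on models of the reduct as one Boolean matrix with $O(4^k)$ entries.

**Related Work.** The algorithms of [7] extend those for projected model counting [8], and the triple exponential lower bound rests on a bound for quantified formulas [9]. Hecher [10] raised the lower bound for normal programs to $2^{2^{\Omega(k\log k)}}$. Hecher and Kiesel [11] studied consistency of disjunctive programs under more restrictive graph parameters. These results do not parameterize by the number of hidden atoms, and their treewidth lower bounds leave a constant factor open in the top exponent. They assume the exponential time hypothesis, which was refuted in 2026. Following the MIT Hardness Group [15], we use the weaker hypothesis SH [16].

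Several of our tools are known. Profiles are the table rows of Jakl, Pichler and Woltran [12]. Handling projection by sets of rows is the subset construction, as used by Capelli and Mengel [5]. Cutting a decomposition at few marked vertices is familiar from protrusion decompositions [2]. The reductions use saturation [6], short addresses for parts of a formula [13, 11], and Hecher's idea of transmitting information by the order of derivations [10]. The unconditional bound is a rank version of a standard communication argument, cf. [3].

## 2 Preliminaries

**Basics and Computational Complexity.** We write $[n]=\{1,\dots,n\}$, and logarithms are binary. The *Satisfiability Hypothesis* [16, 15] states that for no $\varepsilon>0$ can satisfiability of CNF formulas of length $N$ be decided in time $O(2^{N^{1-\varepsilon}})$. We measure length by the number of literal occurrences. A formula is *sparse* if every clause has one to three literals and every variable occurs one to three times. The usual splitting of clauses and variables makes a formula sparse and increases its length by a constant factor.

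**Answer Set Programming.** A *program* $\Pi$ over the atoms $\mathrm{at}(\Pi)$ is a finite set of rules
$$a_1\vee\dots\vee a_\ell\leftarrow a_{\ell+1},\dots,a_m,\neg a_{m+1},\dots,\neg a_n.$$
A rule with $\ell=0$ is a *constraint*. In a body, a set $Y$ stands for all its atoms and $\neg Y$ for all their negations. For a set $M$ of atoms, the *reduct* $\Pi^M$ arises by deleting the rules that negate an atom of $M$, and then all negative literals. The set $M$ is an *answer set* if it is a minimal model of $\Pi^M$. Note that $M\models\Pi$ if and only if $M\models\Pi^M$.

A program is *normal* if $\ell\le1$ in all rules. Its dependency digraph has an arc from every positive body atom of a rule to every head atom of that rule. The program is *tight* if this digraph is acyclic, and *HCF* if no cycle contains two atoms of one head. Normal programs are HCF.

**Tree Decompositions (TDs).** The *primal graph* of $\Pi$ joins two atoms if they occur in a common rule. A *TD* of it is a tree $T$ with *bags* $\chi(t)\subseteq\mathrm{at}(\Pi)$ such that the atoms of each rule lie in a common bag, and the bags containing any one atom form a non-empty subtree. Its *width* is the largest bag size minus one. If the *treewidth*, the least possible width, is at most $k$, then a TD of width at most $k$ and maximum degree three can be computed in time $2^{O(k^3)}\mathrm{poly}(\|\Pi\|)$ [1].

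**Counting Projected Answer Sets.** An instance of #PAs is a pair $(\Pi,P)$ with $P\subseteq\mathrm{at}(\Pi)$. It asks for the number of *projected answer sets* $M\cap P$, where $M$ is an answer set. The hidden atoms are $H=\mathrm{at}(\Pi)\setminus P$. A *$(k,h)$-instance*, for $k\ge1$ and $h\ge0$, has treewidth at most $k$ and $|H|\le h$.

**Example 1.** The program $\Pi=\{a\vee b\leftarrow;\ c\leftarrow a;\ c\leftarrow b\}$ has the answer sets $\{a,c\}$ and $\{b,c\}$. With $P=\{c\}$ it is a $(2,2)$-instance with one projected answer set.

## 3 Dynamic Programming with Few Hidden Atoms

Our algorithm stores only those sets of table rows that actually occur. The work lies in showing that few sets occur if the root of the TD is chosen well.

Fix a $(k,h)$-instance $(\Pi,P)$. A *fragment* is a triple $\Phi=(\Gamma,V,B)$ with $\Gamma\subseteq\Pi$, $\mathrm{at}(\Gamma)\subseteq V\subseteq\mathrm{at}(\Pi)$, and a *boundary* $B\subseteq V$. The *profile* of $M\subseteq V$ is $\Phi(M)=\bot$ if $M\not\models\Gamma$, and otherwise
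$$\Phi(M)=\big(M\cap B,\ \{J\cap B\mid J\subsetneq M,\ J\models\Gamma^M\}\big).$$
The *response* of $X\subseteq V\cap P$ is the map $Y\mapsto\Phi(X\cup Y)$ on the subsets of $V\cap H$. The *type* of $X$ is the set of values other than $\bot$ of this map. We let $\iota(\Phi)$ be the logarithm of the number of distinct responses, so there are at most $2^{\iota(\Phi)}$ types.

**Example 2.** In Example 1, take $\Phi=(\Pi,\{a,b,c\},\{c\})$ and $X=\{c\}$. The response maps $\emptyset$ to $\bot$, both $\{a\}$ and $\{b\}$ to $(\{c\},\emptyset)$, and $\{a,b\}$ to $(\{c\},\{\{c\}\})$.

We call $\Phi=(\Gamma_1\cup\Gamma_2,V_1\cup V_2,B)$ a *gluing* of the fragments $\Phi_i=(\Gamma_i,V_i,B_i)$, $i=1,2$, if $V_1\cap V_2\subseteq B_1\cap B_2$ and $B\subseteq B_1\cup B_2$.

**Lemma 1.** *In a gluing, $\Phi(M)$ is determined by $\Phi_1(M\cap V_1)$ and $\Phi_2(M\cap V_2)$. The same holds for responses and for types. In particular, $\iota(\Phi)\le\iota(\Phi_1)+\iota(\Phi_2)$.*

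*Proof.* Let $M_i=M\cap V_i$. Then $M$ is a model if and only if both $M_i$ are. In that case, the models $J\subsetneq M$ of the reduct are the unions of models $J_i\subseteq M_i$ of $\Gamma_i^{M_i}$ that agree on $V_1\cap V_2$, where at least one inclusion is strict. Both the agreement and $J\cap B$ depend only on the traces $J_i\cap B_i$. The profiles list these traces, separately for $J_i=M_i$ and for $J_i\subsetneq M_i$.

The claim for responses follows pointwise. Two assignments to hidden atoms can be combined exactly if they agree on $V_1\cap V_2$. So the type of $X$ arises by combining all pairs of profiles from the two types whose first components agree there. ∎

**Lemma 2.** *If $B$ has $s$ hidden atoms and $v$ projection atoms, and $V\setminus B$ has $a$ hidden atoms, then $\iota(\Phi)\le 3\cdot2^{a+v}3^s$.*

*Proof.* Describe $X\cap B$ by $v$ bits. For each $Y$, the profile then takes $1+2^{v+|Y\cap B|}$ further bits. In total these are $v+2^a(2^s+2^v3^s)$ bits. ∎

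**Choosing the Root.** Take a TD of width at most $k$ and maximum degree three, and assign each rule to one bag that contains its atoms. Each edge of $T$ has two sides, and a side *owns* the hidden atoms that occur only there. Direct the edge towards a side that owns at least as many as the other. Root $T$ at a node without outgoing edges.

For a node $t$, let $V_t$ be the union of the bags in its subtree. Let $B_t$ be the intersection of $\chi(t)$ with the bag of its parent, with $B_t=\emptyset$ at the root. The fragment $\Phi_t$ consists of the rules assigned to the subtree, the set $V_t$, and the boundary $B_t$. We put
$$\iota_t=\iota(\Phi_t),\qquad S_t=B_t\cap H,\qquad A_t=(V_t\setminus B_t)\cap H.$$
If $t$ lies in the subtree of a child $t'$ of the root, then $|A_t|\le|A_{t'}|\le|H\setminus V_{t'}|\le|H\setminus V_t|$. Hence every non-root node satisfies
$$|A_t|\le (h-|S_t|)/2.\tag{1}$$

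The *bag fragment* of $t$ consists of the rules assigned to $t$, with $V=B=\chi(t)$. It has at most $2^{k+1}$ responses. We obtain $\Phi_t$ by gluing the fragments of the children to it and then shrinking the boundary to $B_t$. By Lemma 1,
$$\iota_t\le k+1+\sum_{t'\text{ child of }t}\iota_{t'}.\tag{2}$$

**Lemma 3.** *Every node $t$ satisfies $\iota_t=O(E_{\rm d}(k,h))$.*

*Proof.* For $0\le s\le\min\{h,k+1\}$ let $f(s)=\min\{f_1(s),f_2(s)\}$, where
$$f_1(s)=3^s\,2^{k-s+(h-s)/2},\qquad f_2(s)=3^s\,4^{k-s}.$$
Note that $f(s)\ge 3^s2^{k-s-1}\ge 2^{k-1}$. The function $f_1$ increases geometrically with ratio $3/\sqrt8$, and $f_2$ decreases with ratio $3/4$. As functions on the integers, they agree at $s=2k-h$. Therefore
$$\sum_s f(s)=O\big(\min\{f_1(h),\ f_2(2k-h),\ f_2(0)\}\big)=O(F(k,h)).\tag{3}$$

By (2), it suffices to consider non-root nodes. If $A_t=\emptyset$, then Lemma 2 gives
$$\iota_t\le 6\cdot 3^{|S_t|}2^{k-|S_t|}=O(F(k,h)).\tag{4}$$

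The sets $A_t$ grow towards the root and are disjoint for incomparable nodes. So they form a laminar family, with at most $2h$ distinct non-empty members. The nodes that share one such member $A$ form a vertical path, the *$A$-path*. Along this path $S_t$ can only grow towards the root, since an atom leaving $S_t$ would enter $A_t$. We split the path into maximal *segments* on which $S_t$ is constant. For each $A$ there is at most one segment for each size $s=|S_t|$.

Let $t$ be the lowest node of a segment and $u$ any node of it. We claim that
$$\iota_u\le\iota_t+12f(s).\tag{5}$$
On the one hand, Lemma 2 and (1) give $\iota_u\le6f_1(s)$. On the other hand, if $u\ne t$, form a fragment $\Psi$ from the rules and bags of the subtree of $u$ without the subtree of $t$, and give it the boundary $B_t\cup B_u$. Then $\Phi_u$ is a gluing of $\Phi_t$ and $\Psi$. The atoms of $A_u=A_t$ do not occur in $\Psi$, so its only hidden atoms are the $s$ boundary atoms in $S_u=S_t$. Its boundary has at most $2(k+1-s)$ projection atoms. Lemmas 1 and 2 give $\iota_u\le\iota_t+12f_2(s)$. This proves (5).

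Now apply (2) at $t$. A child $t'$ with $A_{t'}\neq\emptyset$ is the highest node of another segment. A child with $A_{t'}=\emptyset$ contributes $O(F(k,h))$ by (4). If $t$ is not the lowest node of its $A$-path, this contribution is even $O(f(s))$. Indeed, in that case $A\cap\chi(t)=\emptyset$, so $S_{t'}\subseteq S_t$.

Unfolding (5) and (2) down the tree visits each segment at most once. By (3), each of the at most $2h$ paths contributes $O(F(k,h))$ in total. ∎

**Theorem 1.** *#PAs can be solved on $(k,h)$-instances in time $2^{O(E_{\rm d}(k,h))}\cdot\mathrm{poly}(\|\Pi\|)$.*

*Proof.* For every node $t$, in post-order, we compute the non-empty types of $\Phi_t$, each with the number of sets $X\subseteq V_t\cap P$ of that type. Bag fragments are handled by exhaustive search. For a gluing, we combine every pair of types as in Lemma 1. If the result is non-empty, we add the product of the two counters to its counter. This is correct because a non-empty type determines $X\cap B$, so sets that disagree on a shared projection atom give the empty result.

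At the root, $X$ is a projected answer set if and only if its type contains $(\emptyset,\emptyset)$. We output the sum of the corresponding counters.

By Lemma 3, and since nodes have at most three children, all tables have $2^{O(E_{\rm d})}$ entries. Combining two types takes time $2^{O(2^k)}$, and counters have at most $|P|+1$ bits. Since $E_{\rm d}\ge2^k$, the bound also covers the computation of the TD. ∎

**Theorem 2.** *For tight programs, #PAs can be solved on $(k,h)$-instances in time $2^{O(k^3E_{\rm t}(k,h))}\cdot\mathrm{poly}(\|\Pi\|)$.*

*Proof.* An atom of $M$ is *supported* if it is the only true head atom of some rule with a true body. The answer sets of a tight program are its models in which every true atom is supported [14]. Redefine $\Phi(M)$ to be $\bot$ if $M\not\models\Gamma$ or some atom of $M\setminus B$ is not supported in $\Gamma$. Otherwise it consists of $M\cap B$ and the supported atoms of $M\cap B$.

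Lemma 1 remains true, because an atom is supported in a gluing exactly if it is supported in one of the parts. The bound of Lemma 2 becomes $2^{a+s}(2|B|+1)$, which gives $\iota_t=O(k2^h)$. The proof of Lemma 3 with $f(s)=k2^s$ gives $\iota_t=O((h+1)k2^k)$. Finally, a node has at most $3^{k+1}$ profiles other than $\bot$, and so at most $2^{3^{k+1}}$ types. Thus all tables have $2^{O(kE_{\rm t})}$ entries, and types are combined in time $2^{O(k)}$. ∎

## 4 Lower Bounds for #PAs

Our reductions need many auxiliary atoms but may hide only a few. For disjunctive and normal programs, we make almost all auxiliary atoms true in every answer set. They can then be projection atoms without affecting the count.

**Groups and Inputs.** A *group* is a set $G$ of atoms with a prescribed cardinality, and its *values* are its subsets of that cardinality. It is *balanced* if the cardinality is $\lceil|G|/2\rceil$. A *choice* for some disjoint groups is a union of one value from each. We *guess* $G$ by the rules
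$$a\leftarrow\neg(G\setminus Y)\quad\text{for each value }Y\text{ and }a\in Y,\qquad\quad \leftarrow Y,\neg(G\setminus Y)\quad\text{for each other }Y\subseteq G.$$
A set $M$ satisfies these rules exactly if $M\cap G$ is a value. Their reduct then consists of the facts $M\cap G$ and of constraints that every subset of $M$ satisfies.

Let $\varphi$ be a sparse formula with literal occurrences $1,\dots,N$. For each variable $v$ we take a group $\{v,\bar v\}$. For each clause we take a group with one atom $y_i$ per occurrence $i$ in the clause. All these groups have prescribed cardinality one and consist of projection atoms. We write $x_i$ for $\bar v$ if occurrence $i$ is the literal $v$, and for $v$ if it is $\neg v$.

An *input* is a choice for these groups. Occurrence $i$ is a *conflict* of an input that contains both $x_i$ and $y_i$. An input without conflicts is a satisfying assignment together with one true literal per clause. So $\varphi$ is satisfiable if and only if the number $\mathrm{cf}(\varphi)$ of conflict-free inputs is positive.

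**Definition 1.** A class of programs has *capacity* $K(k,h)$ if the following is possible in time $(2^kK(k,h))^{O(1)}$. Given $k$, $h$ and a sparse formula $\varphi$ of length at most $K(k,h)$, construct a $(k,h)$-instance in the class, and compute $\mathrm{cf}(\varphi)$ from its number of projected answer sets.

**Theorem 3.** *There is a constant $c$ such that the following holds for $k\ge c$.*

*(a) For $h\le2^{2^{k-c}}$, disjunctive programs have capacity $E_{\rm d}/(c\log^3E_{\rm d})$.*

*(b) For $h\ge3k$, normal programs have capacity $E_{\rm n}^{\,1-c/\log\log E_{\rm n}}$.*

*(c) For all $h$, tight normal programs have capacity $E_{\rm t}\cdot2^{-c\sqrt k\log k}$.*

We prove (a) and (b) next. Part (c) is proved in the appendix.

**Disjunctive Programs.** We first show that the minimality check can run an arbitrary automaton, with only an additive loss in width.

Consider disjoint groups $W,U,G_1,\dots,G_n,U'$ with $|U|,|U'|\le\rho$ and $|G_j|\le3$. A *refuter of width $\rho$* has one nondeterministic automaton for every pair $(\omega,\beta)$, where $\omega$ is a value of $W$ and $\beta\subseteq\omega$. Each automaton has at most $2^\rho$ states and reads the values of $U,G_1,\dots,G_n,U'$ in this order. Its transitions may depend on the position. A choice $C$ is *refuted* if the automaton for $(C\cap W,\beta)$ accepts for some $\beta\subseteq C\cap W$.

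**Lemma 4.** *From a refuter one can construct, in time polynomial in $n$ and $2^{|W|+\rho}$, a program of treewidth at most $|W|+\rho+7$ over the groups and a set $Z$ of fresh atoms. Its answer sets are exactly the sets $C\cup Z$ where $C$ is a choice that is not refuted.*

*Proof.* A *layer* is a sequence of $\rho$ atoms. Let $L_0$ and $L_{n+2}$ be $U$ and $U'$, padded with fresh atoms. Let $L_1,\dots,L_{n+1}$ be fresh layers, whose truth values encode states. Step $j\in\{0,\dots,n+1\}$ leads from $L_j$ to $L_{j+1}$. A *transition* of step $j$ prescribes a pair $(\omega,\beta)$, the truth values of $L_j$ and $L_{j+1}$, and the value of $G_j$ if $1\le j\le n$. Step $0$ relates values of $U$ to the states reached on reading them. Step $n+1$ relates states to the values of $U'$ that they accept. Padding atoms are prescribed to be false.

Fix a step $j$ with transitions $\tau_1,\dots,\tau_m$, taken from all the automata. Insert fresh layers to obtain a sequence $L_j=X^0,X^1,\dots,X^m=L_{j+1}$, and take fresh atoms $e_1,\dots,e_m,f_0,\dots,f_m$. Write the following conditions as clauses.

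- $\neg f_0$ and $f_m$, as well as $f_{i-1}\to f_i$ and $e_i\leftrightarrow(f_i\wedge\neg f_{i-1})$ for all $i$.
- $\neg e_i\to(X^{i-1}_\ell\leftrightarrow X^i_\ell)$ for all $i$ and all $\ell\in[\rho]$.
- $e_i\to\lambda$ for each literal $\lambda$ that $\tau_i$ prescribes. Here $X^{i-1}$ and $X^i$ take the places of $L_j$ and $L_{j+1}$, and the true atoms of $W$ are prescribed to be $\beta$.

These clauses say that exactly one $e_i$ holds, and that $L_j$, $L_{j+1}$, $G_j$ and $W$ agree with $\tau_i$. For a step without transitions we use the empty clause.

Let $z$ be one more fresh atom, and let $Z$ be the set of all fresh atoms. The program has the following rules.

1. It guesses all groups, where $z$ is added to the body of each guessing rule with head in $W$.
2. A clause with positive atoms $a_1,\dots,a_\ell$ and negated atoms $Y$ becomes $z\vee a_1\vee\dots\vee a_\ell\leftarrow Y$.
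3. It contains $z\leftarrow e_i,\neg w$ for each transition $\tau_i$ and each $w$ in the set $\omega$ of $\tau_i$.
4. It contains $\leftarrow\neg z$, and $a\leftarrow z$ for all $a\in Z\setminus\{z\}$.

The models are exactly the sets $M=C\cup Z$ with $C$ a choice. Let $J\subseteq M$. If $z\in J$ and $J$ satisfies the reduct, then $J=M$. If $z\notin J$, then $J$ satisfies the reduct exactly if it contains $C\setminus W$, satisfies all clauses, and contains $e_i$ only for transitions with $\omega\subseteq C$. The last condition means $\omega=C\cap W$, since values have equal size. Such a $J$ describes an accepting run of the automaton for $(C\cap W,J\cap W)$. Conversely, every accepting run for some $\beta\subseteq C\cap W$ yields such a $J$. So $M$ is an answer set if and only if $C$ is not refuted.

For the width, go through the steps and their transitions in order. For each $\tau_i$ and $\ell=1,\dots,\rho$ use the bag
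$$W\cup G_j\cup\{z,e_i,f_{i-1},f_i\}\cup\{X^i_1,\dots,X^i_\ell\}\cup\{X^{i-1}_\ell,\dots,X^{i-1}_\rho\}.$$
These bags form a path, cover all rules, and have at most $|W|+\rho+8$ atoms. ∎

**Lemma 5.** *For $k\ge 11$ and all $h$, disjunctive programs have capacity $\Omega(F(k,h)/k^2)$.*

*Proof.* Let $\kappa=k-10$. Since $F(\kappa,h)\ge4^{-10}F(k,h)$, and $F(\kappa,h)$ is constant for $h\ge2\kappa$, it suffices to reach $F(\kappa,h)/k^2$ for $h\le2\kappa$. Set
$$(s,d,r)=\begin{cases}(h,\ 0,\ \kappa-h)&\text{if }h\le\kappa,\\(2\kappa-h,\ h-\kappa,\ h-\kappa)&\text{otherwise.}\end{cases}$$
Then $s+r=\kappa$, $s+2d=h$, $d\le r$, and $3^s2^{d+r}=F(\kappa,h)$.

The hidden atoms form three groups. The group $W$ has $s$ atoms and prescribed cardinality $s-\lfloor s/3\rfloor$. The groups $U$ and $U'$ are balanced, with $d$ atoms each, and we identify their values with subsets of $[d]$.

Give each occurrence $i$ its own *address* $(\omega_i,\beta_i,u_i,\gamma_i)$, where $\omega_i$ is a value of $W$, $\beta_i\subseteq\omega_i$, $u_i$ is a value of $U$, and $\gamma_i\in\{0,1\}^r$. The number of addresses is
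$$\binom{s}{\lfloor s/3\rfloor}2^{s-\lfloor s/3\rfloor}\cdot\binom{d}{\lceil d/2\rceil}\cdot2^r\ \ge\ \frac{3^s2^{d+r}}{(s+1)(d+1)}\ \ge\ \frac{F(\kappa,h)}{k^2},$$
because we have taken a largest term in the binomial expansions of $(1+2)^s$ and $(1+1)^d$.

A *class* is a pair $(\omega,u)$ of values of $W$ and $U$, and occurrence $i$ belongs to the class $(\omega_i,u_i)$. For every class we add $3N$ *switches*. A switch is a group of two projection atoms, *on* and *off*, of which one is chosen.

The refuter reads $U$, the switches, the variable groups, the clause groups, and $U'$. Let $u$ and $u'$ be the values of $U$ and $U'$. The automaton for $(\omega,\beta)$ stores $u$ and guesses one of three tests.

1. It accepts if $u\ne u'$.
2. It accepts if all switches of the class $(\omega,u)$ are off.
3. At some variable group, it picks an occurrence $i$ of that variable such that $x_i$ is true and $(\omega_i,\beta_i,u_i)=(\omega,\beta,u)$. It *overwrites* $u$ by $\gamma_i$. At some clause group, it picks an occurrence $i'$ in that clause such that $y_{i'}$ is true and $(\omega_{i'},\beta_{i'},\gamma_{i'})=(\omega,\beta,\gamma_i)$. It overwrites $\gamma_i$ by $u_{i'}$, and accepts if $u_{i'}=u'$.

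This takes at most $5\cdot2^r$ states. So Lemma 4 applies with $\rho=r+3$ and gives treewidth at most $s+r+10=k$. All atoms of $Z$ are projection atoms.

If $u=u'$, an accepting run of the third test has $i=i'$, because the two addresses coincide. In this case, the test accepts for some $\beta$ exactly if the class $(\omega,u)$ contains a conflict. Therefore, an input and a setting of the switches yield a projected answer set if and only if *some class has no conflict and has a switch that is on*.

Fix an input, and suppose that $j$ classes contain a conflict. A setting fails to yield a projected answer set exactly if all switches of the other classes are off. There are $2^{3Nj}$ such settings. Modulo $2^{3N}$, this number is $1$ for a conflict-free input and $0$ otherwise. The number of all settings is divisible by $2^{3N}$. So the number of projected answer sets is congruent to $-\mathrm{cf}(\varphi)$ modulo $2^{3N}$. This determines $\mathrm{cf}(\varphi)$, since $\mathrm{cf}(\varphi)\le6^N<2^{3N}$. ∎

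**Lemma 6.** *For some constant $c$ and $8k\le h\le2^{2^{k-c}}$, disjunctive programs have capacity $\Omega(h4^k/(k\log^2h))$.*

*Proof.* Let $g=\lfloor h/8\rfloor$ and $r=k-\lceil\log\log h\rceil-c_0$, where $c_0$ is a large constant. For $c\ge c_0+3$ we have $r\ge3$. Let $W=\emptyset$, and let $U$ and $U'$ be hidden balanced groups of $r$ atoms. Each has $m=\binom r{\lceil r/2\rceil}$ values. We encode formulas of length
$$N\le g\lfloor m^2/6\rfloor=\Omega\big(h4^k/(k\log^2h)\big).$$

Divide the variable groups into $g$ *blocks* of at most $m^2/6$ groups, and do the same with the clause groups. Each occurrence belongs to one variable block and one clause block, and each block has at most $m^2/2$ occurrences. We can thus colour the occurrences greedily with the $m^2$ pairs of values of $U$ and $U'$ so that occurrences in a common block have different colours. Each block also gets a hidden group of two atoms, which says whether the block is *marked*. There are $2r+4g\le h$ hidden atoms.

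The refuter reads $U$, the variable blocks, the clause blocks, and $U'$, where each block is preceded by its mark. With $u$ and $u'$ as before, it accepts in the following cases.

1. The number of marked variable blocks or of marked clause blocks is not one.
2. Some marked block has no occurrence $i$ of colour $(u,u')$ whose atom in that block, $x_i$ or $y_i$, is true.
3. Some marked variable block has an occurrence $i$ of colour $(u,u')$, and some marked clause block is not the clause block of $i$.

The first case needs constantly many states. For the other two, the automaton keeps $u$ until it reaches the marked block in question. There it guesses an offending colour with first component $u$ and overwrites $u$ by the second component, which it compares with $u'$ at the end. In the second case, this happens at the mark if the colour is unused in the block, and at the group of the false atom otherwise. In the third case, it also stores one bit of the number of the clause block of $i$, together with the position of that bit. It then checks that the number of a marked clause block differs there.

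This takes $O(2^r\log h)$ states, so Lemma 4 gives treewidth at most $k$ if $c_0$ is large enough. Again all atoms of $Z$ are projection atoms. A choice is not refuted exactly if $(u,u')$ is the colour of a conflict whose two blocks are precisely the marked ones. Thus the number of projected answer sets is the number of all inputs minus $\mathrm{cf}(\varphi)$. ∎

*Proof of Theorem 3(a).* Use Lemma 5 for $h<8k$ and Lemma 6 otherwise. Both $k$ and $\log(h+1)$ are at most $\log E_{\rm d}$. ∎

**Normal Programs.** Without disjunction, the minimality check cannot guess. We replace the overwriting step by letting two values travel towards each other on the same atoms until they meet. The occurrences found in this way are compared by the order of derivations.

A *selector* for $g$ blocks guesses hidden groups $\{t_p,\bar t_p\}$ of cardinality one, for $p\in[g]$. It has the constraints $\leftarrow\neg t_g$ and $\leftarrow t_{p-1},\neg t_p$ for $p>1$. We write $\mathit{act}_p$ for the body "$t_p,\neg t_{p-1}$", or "$t_1$" if $p=1$. Exactly one of these bodies is true, and it can be any one. We call its block *active*.

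**Lemma 7.** *Let $r\ge4$, $q\ge2$, $g\ge1$ and $m=\binom r{\lceil r/2\rceil}$. Given a sparse formula of length $N\le\min\{q!,\ gm\lfloor m/6\rfloor\}$, one can construct, in time polynomial in $g$, $q$ and $2^r$, a normal instance with treewidth $r+q+O(1)$ and $r+2g(r+2)$ hidden atoms. Its number of projected answer sets is the number of inputs with a conflict.*

*Proof.* Divide the variable groups into $g$ blocks, each consisting of $m$ *rows* of at most $m/6$ groups. Do the same with the clause groups. Each row has at most $m/2$ occurrences, so we can greedily choose colours $\mathrm{col}(i)\in[m]$ that differ for occurrences in a common row. Let $Q_1,\dots,Q_m$ be the subsets of $[r]$ of size $\lceil r/2\rceil$.

We guess a balanced group $V$ of $r$ atoms, which all blocks share, and a balanced group $U$ of $r$ atoms for each of the $2g$ blocks. We add one selector for the variable blocks and one for the clause blocks. These are all the hidden atoms.

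*Finding an occurrence.* For variable block $p$, take layers $L_j=(w_{j,1},\dots,w_{j,r})$, where $L_0$ is the group $U$ of the block, $L_{m+1}=V$, and $L_1,\dots,L_m$ are fresh. With further fresh atoms, add $f_0\leftarrow\mathit{act}_p$ and, for $j\in[m]$, the rules
$$
\begin{aligned}
e_j&\leftarrow f_{j-1},\ \{w_{j-1,\ell}\mid\ell\in Q_j\}, &\qquad f_j&\leftarrow f_{j-1},\ w_{j-1,\ell}&&(\ell\notin Q_j),\\
b_j&\leftarrow e_j, & b_j&\leftarrow b_{j-1}&&(j>1),\\
w_{j,\ell}&\leftarrow f_j,\ w_{j-1,\ell}, & w_{j,\ell}&\leftarrow b_j,\ w_{j+1,\ell}&&(\ell\in[r]).
\end{aligned}
$$
For every occurrence $i$ in row $j$ add
$$s_i\leftarrow e_j,\ x_i,\ \{w_{j,\ell}\mid\ell\in Q_{\mathrm{col}(i)}\}.$$
Clause blocks get the same rules, with $y_i$ and $s'_i$ in place of $x_i$ and $s_i$.

In a block that is not active, these rules derive nothing. Suppose the block is active and $U$ has the value $Q_{j^*}$. Since the sets $Q_j$ form an antichain, the rules derive $f_j$ exactly for $j<j^*$, $e_j$ exactly for $j=j^*$, and $b_j$ exactly for $j\ge j^*$. The layers $L_j$ with $j<j^*$ become copies of $U$, and those with $j\ge j^*$ become copies of $V$. So $s_i$ is derived exactly if $i$ lies in row $j^*$, $x_i$ is true, and $V$ has the value $Q_{\mathrm{col}(i)}$.

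Hence at most one $s_i$ and at most one $s'_{i'}$ are derived. For a given input, the hidden groups can be chosen so that both $s_i$ and $s'_i$ are derived if and only if $i$ is a conflict.

*Comparing two occurrences.* Take fresh atoms $a_1,\dots,a_q,z$, and distinct permutations $\pi_i$ of $[q]$ for the occurrences $i$. Add $z\leftarrow a_1,\dots,a_q$ and, for all $i$ and $j\in[q]$,
$$
\begin{aligned}
a_{\pi_i(j)}&\leftarrow s_i,\ a_{\pi_i(1)},\dots,a_{\pi_i(j-1)}&&\text{if $j$ is odd},\\
a_{\pi_i(j)}&\leftarrow s'_i,\ a_{\pi_i(1)},\dots,a_{\pi_i(j-1)}&&\text{if $j$ is even}.
\end{aligned}
$$
If no $s_i$ or no $s'_{i'}$ is derived, then fewer than $q$ of these rules can fire, and $z$ is not derived. If $s_i$ and $s'_i$ are derived, then so is $z$.

Now suppose that $s_i$ and $s'_{i'}$ are derived with $i\ne i'$. Then exactly one rule is available for each position in $[q]$. Let $j<q$ be the first position at which $\pi_i$ and $\pi_{i'}$ differ. The first $j$ rules derive the first $j$ atoms of one of the two permutations. Rule $j+1$ needs the first $j$ atoms of the other permutation, which form a different set. All later rules need more than $j$ atoms. So $z$ is not derived.

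*Answer sets.* Let $Z$ be the set of all atoms outside the groups, and make them projection atoms. Add $\leftarrow\neg z$, and $a\leftarrow z$ for all $a\in Z\setminus\{z\}$. Apart from this constraint, only guessed atoms occur negated. So a choice $C$ that satisfies the selectors extends to an answer set exactly if the earlier rules derive $z$, and the answer set is then $C\cup Z$. This gives the claimed count.

*Width.* Put $a_1,\dots,a_q,z$ into all bags. Start with a path that has one bag $V\cup\{t_{p-1},t_p,\bar t_p\}$ for each of the $2g$ blocks. Attach to each of these bags a path for its block, on which $t_{p-1}$ and $t_p$ are kept. For $j=m+1,\dots,1$, this path replaces $L_j$ by $L_{j-1}$ one coordinate at a time, while it holds those of the atoms $e_j,f_j,f_{j-1},b_j,b_{j-1}$ that exist. If $j\le m$, then just before this replacement it visits the groups of row $j$ one by one, each with its at most three atoms $s_i$ or $s'_i$. All rules are covered, and all bags have $r+q+O(1)$ atoms. ∎

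*Proof of Theorem 3(b).* Write $E=E_{\rm n}$. We may assume $h\le k!$, since larger $h$ does not change $E$. For large $k$ we have $E\ge4^k$. Let $c_0\ge2$ bound the additive constant in the width in Lemma 7. Let $q$ be the smaller of $k-c_0-4$ and the least integer whose factorial is at least $E$. Then $q=O(\log E/\log\log E)$ and $q!\ge E/k^{O(1)}$.

Set $r=k-c_0-q$ and $g=\lfloor(h-r)/(2r+4)\rfloor$. Since $h\ge3k$, we have $g\ge1$ and $g=\Omega(h/k)$. Lemma 7 yields $(k,h)$-instances, and
$$gm\lfloor m/6\rfloor=\Omega\big(h4^{k-q}/k^2\big)\ge E^{1-O(1/\log\log E)}.\qquad ∎$$

**Runtime Lower Bounds.** Fix one of the three classes, and let $E$ be its exponent $E_{\rm d}$, $E_{\rm n}$ or $E_{\rm t}$. A sequence $(k_n,h_n)$ is *regular* if it is computable in time $\mathrm{poly}(n)$, eventually lies in the corresponding range of Theorem 3, and satisfies $k_n=O(\log n)$ and $E(k_n,h_n)=n^{1\pm o(1)}$. The last condition excludes large gaps between the values of $E$.

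**Theorem 4 (Lower Bound).** *Assume SH. Let $(k_n,h_n)$ be regular and $\varepsilon>0$. Then no algorithm solves #PAs on all $(k_n,h_n)$-instances of the class in time $2^{E(k_n,h_n)^{1-\varepsilon}}\cdot\mathrm{poly}(\|\Pi\|)$.*

*Proof.* We may take $\varepsilon<1$ rational. By Theorem 3, the capacity at $(k_n,h_n)$ is $n^{1\pm o(1)}$, and the construction takes time $\mathrm{poly}(n)$. Given a sparse formula of large length $N$, apply it with $n=\lceil N^{1+\varepsilon}\rceil$. The assumed algorithm then decides satisfiability in time $2^{N^{1-\varepsilon^2+o(1)}}$, contradicting SH. ∎

**Example 3.** Let $h=\lfloor\gamma k\rfloor$ for a rational $\gamma\ge0$. Taking for $k_n$ the least $k$ with $E_{\rm d}\ge n$ gives a regular sequence. Under SH, the optimal dependence on $k$ for disjunctive programs is therefore $2^{(b\pm o(1))^k}$, where $b$ rises geometrically from 2 to 3 on $0\le\gamma\le1$, rises geometrically from 3 to 4 on $1\le\gamma\le2$, and stays at 4 afterwards. Similarly, $h=\lfloor2^{\gamma k}\rfloor$ with $\gamma>0$ gives $b=2^{2+\gamma}$, for normal as well as disjunctive programs.

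Table 1 collects the results. For normal and HCF programs, the upper bound is the better of Theorem 1 and the runtime $2^{k!\,2^{O(k)}}\cdot\mathrm{poly}(\|\Pi\|)$ of Fichte and Hecher [7, Corollary 1].

| Programs | Hidden atoms | Exponent $E$ |
|---|---|---|
| tight | $h=\Omega(k)$ | $\min\{2^h,\ (h+1)2^k,\ 3^k\}$ |
| normal, HCF | $h\ge3k$ | $\min\{h4^k,\ k!\}$ |
| disjunctive | $0\le h\le k$ | $(h+1)\,2^{k-h}3^h$ |
| disjunctive | $k\le h\le2k$ | $(h+1)\,3^{2k-h}4^{h-k}$ |
| disjunctive | $2k\le h\le2^{2^{k-c}}$ | $(h+1)\,4^k$ |

*Table 1. In each row, #PAs can be solved in time $2^{E^{1+o(1)}}\cdot\mathrm{poly}(\|\Pi\|)$. Under SH, time $2^{E^{1-\varepsilon}}\cdot\mathrm{poly}(\|\Pi\|)$ is impossible along every regular sequence.*

**Unconditional Lower Bounds.** A *linear table scheme* for $(\Pi,P)$ is a rooted binary tree with leaf set $P$ and a rational vector space at each node. Each leaf has one vector for *true* and one for *false*. Each inner node applies a bilinear map to the vectors of its children. A linear form at the root returns 1 on projected answer sets and 0 on all other subsets of $P$. By linearity, entering the sum of the two vectors at every leaf computes the count. The *size* of the scheme is the largest dimension of its spaces.

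The counters in Theorem 1 are combined in this way, and so are the inclusion-exclusion counters of [7]. The tree and the maps may depend arbitrarily on the instance. In particular, the model allows any TD and any removal of useless rows.

**Theorem 5 (Lower Bound).** *In each case of Theorem 3, if the capacity $K$ stated there exceeds a suitable constant, then the class has a $(k,h)$-instance for which every linear table scheme has size $2^{\Omega(K)}$.*

*Proof.* Take a 3-regular expander $G$ with $\Theta(K)$ and at most $K/3$ vertices. Apply the construction to the sparse formula $\varphi=\bigwedge_{uv\in E(G)}(u\vee v)$. Let $\psi$ be the indicator function of the projected answer sets.

In any scheme, some node has between one third and two thirds of the atoms $v\in V(G)$ below it. Write $\psi$ as a matrix whose rows are the assignments to the leaves below this node, and whose columns are the assignments to the other leaves. The dimension at the node is at least the rank of this matrix.

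The rank does not increase if we fix an atom or take a weighted sum over its two truth values. Sum over all projection atoms outside $V(G)$. In the construction of Lemma 5, give weight $-1$ to every switch that is on. Then the settings that yield a projected answer set have total weight $-1$ for a conflict-free input, and $0$ for any other input. In the other constructions, $\psi$ indicates the inputs with a conflict. In all cases we are left with a constant minus
$$\prod_{uv\in E(G)}(\xi_u+\xi_v),$$
where $\xi_v\in\{0,1\}$ is the truth value of $v$.

By expansion, $\Omega(K)$ edges of $G$ cross the cut. Since $G$ has degree three, they include an induced matching of $G$ with $\mu=\Omega(K)$ edges. Set $\xi_v=1$ outside this matching. Up to non-zero row and column factors, the product becomes the $\mu$-th Kronecker power of the invertible matrix $\left(\begin{smallmatrix}0&1\\1&2\end{smallmatrix}\right)$. So the rank is at least $2^\mu-1$. ∎

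## 5 Conclusions

The triple exponential algorithm of Fichte and Hecher can be improved to double exponential time whenever $2^{O(k)}$ atoms are hidden. For disjunctive programs with at most $2^{2^{k-O(1)}}$ hidden atoms, our algorithm has the optimal exponent up to a power $1-o(1)$. This holds under SH along regular sequences, and unconditionally for linear table schemes. In the same sense, head-cycle-freeness gives no advantage for $3k\le h\le k!/4^k$, whereas tightness does.

We have not determined the exponent for normal programs with $h<3k$, where it lies between those for tight and disjunctive programs. It would be interesting to know at which ratio $h/k$ normal programs first become as hard as disjunctive ones.

## A Tight Programs: Omitted Proof

*Proof of Theorem 3(c).* In both cases below, the projection atoms are exactly the input atoms, and the projected answer sets will be the inputs with a conflict.

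**Case $h<4k$.** Guess the input groups and one hidden balanced group $W$ of $\min\{h,k-2\}$ atoms. Give each occurrence $i$ its own value $\omega_i$ of $W$. Add $\leftarrow\omega_i,\neg x_i$ and $\leftarrow\omega_i,\neg y_i$, and forbid the unused values by constraints. The bags that consist of $W$ and one input group give width at most $k$. The capacity is $\Omega(2^{\min\{h,k\}}/k)=\Omega(E_{\rm t}/k^2)$.

**Case $h\ge4k$.** Let $b=6\lfloor\sqrt k/6\rfloor$, $n=\lfloor k/b\rfloor-2$ and $r=nb=k-O(\sqrt k)$. Set
$$\alpha=\Big\lfloor\min\big\{(h/(4k))^{1/n},\ (3/2)^b\big\}\Big\rfloor,\qquad \delta=\Big\lfloor\frac{2^b}{(b+1)^2\alpha}\Big\rfloor,\qquad g=\alpha^n,\qquad\mu=\delta^n.$$
For large $k$ we have $\mu\ge21$ and
$$\alpha\delta\le\binom b{b/2},\qquad\alpha^2\delta\le\frac{3^b}{(b+1)^2}\le\frac{b!}{((b/3)!)^3},\qquad g^2\mu\ge\frac{\min\{h2^r/(4k),\ 3^r\}}{(4(b+1)^2)^n}.$$
The last quantity is at least $E_{\rm t}\cdot2^{-O(\sqrt k\log k)}$. We encode formulas of length $N\le g^2\mu/20$.

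*Addresses.* Index $g$ variable blocks and $g$ clause blocks by $[\alpha]^n$. Distribute the variables evenly, so that each variable block has at most $3\lceil N/g\rceil$ occurrences. Place the clauses one at a time, keeping at most $\mu$ occurrences in every pair of a variable block and a clause block. A clause block can be unavailable only if it already shares at least $\mu-2$ occurrences with one of the at most three variable blocks of the clause. This excludes at most $9\lceil N/g\rceil/(\mu-2)<g$ blocks. So each occurrence gets its own address
$$(p,q,\gamma)\in[\alpha]^n\times[\alpha]^n\times[\delta]^n,$$
where $p$ is its variable block and $q$ its clause block.

Fix an injection $\tau$ from $[\alpha]\times[\alpha]\times[\delta]$ into the pairs $(A,B)$ of disjoint subsets of $[b]$ of size $b/3$.

*The program.* Guess the input groups, and take selectors for the variable blocks and for the clause blocks. Take hidden atoms $w_{j,\ell}$ for $j\in[n]$ and $\ell\in[b]$, which are not guessed. Each variable block $p$ guesses its own hidden balanced groups $U_1,\dots,U_n$ of $b$ atoms. Through a fixed surjection, a value $Y$ of $U_j$ encodes a pair $(q_j,\gamma_j)$. With $(A,B)=\tau(p_j,q_j,\gamma_j)$, add
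$$w_{j,\ell}\leftarrow\mathit{act}_p,Y\quad(\ell\in A),\qquad\qquad\leftarrow\mathit{act}_p,Y,\neg w_{j,\ell}\quad(\ell\in B).$$
A choice $Y$ for all of $U_1,\dots,U_n$ encodes a triple $(p,q,\gamma)$. If this is the address of occurrence $i$, add $\leftarrow\mathit{act}_p,Y,\neg x_i$. Otherwise add $\leftarrow\mathit{act}_p,Y$.

Clause blocks are treated symmetrically. Their groups encode the pairs $(p_j,\gamma_j)$, the sets $A$ and $B$ change roles, and $y_i$ replaces $x_i$. The program is normal. It is tight, because all positive dependencies lead from guessed atoms to the atoms $w_{j,\ell}$. It has $r+2g(r+2)\le k+h/2\le h$ hidden atoms.

*Correctness.* Let the active variable block and the active clause block determine the pairs $(A,B)$ and $(A',B')$ in coordinate $j$. The derived atoms $w_{j,\ell}$ are those with $\ell\in A\cup B'$. The constraints require $B\cup A'\subseteq A\cup B'$. By disjointness and equal sizes, this holds exactly if $(A,B)=(A',B')$. So both blocks must encode the same triple. The remaining constraints say that this triple is the address of a conflict. Conversely, every conflict can be selected in this way.

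*Width.* As in Lemma 7, start with a path along the selectors, now holding all atoms $w_{j,\ell}$. The path attached for a block replaces $\{w_{j,1},\dots,w_{j,b}\}$ by $U_j$ for $j=1,\dots,n$ in turn, and then visits the input groups of the block one by one. Every bag has at most $r+b+2\le k$ atoms. ∎
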